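# Finite-size bounds and critical scaling for hidden state inference in linear Langevin networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error made in inferring $N$ hidden nodes of a random linear Langevin network from the trajectories of $M$ observed ones. Bravi and Sollich derived a mean-field equation for the posterior power spectrum in the limit $N\to\infty$ at fixed $M/N$, and extracted critical exponents from it. We prove that mean-field theory holds at finite size, up to a shift of $M$ by $O(\log M)$ nodes at fixed coupling strengths. The bounds have absolute constants, are uniform in $N$, frequency and distance from instability, and allow an arbitrary deterministic component in the hidden couplings. For partially symmetric couplings at the stability threshold, the inference error is asymptotic to an explicit multiple of $(N/M)^{1/4}$ whenever $M\to\infty$, however slowly, and $M/N\to0$. Measurement noise leaves this law unchanged. No choice of $M$ linear observations, even one tailored to the couplings, can asymptotically halve the error.

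*Keywords: Inference, Langevin Dynamics, Critical Scaling, Finite-Size Effects, Random Matrices*

## 1. Introduction

In a large network one can usually record only a few nodes, and the time courses of the others must be inferred. For linear dynamics with Gaussian noise the best estimate is the posterior mean, and the posterior covariance measures its error. When the couplings are random, the aim is to express this error through a few macroscopic parameters.

Bravi and Sollich [1] did so for $N$ hidden and $M$ observed nodes, with $N\to\infty$ at fixed $\alpha=M/N$. They obtained an algebraic equation for the posterior power spectrum and located two critical regions. At the stability threshold they predicted that the error and the relaxation time grow as $\alpha^{-1/4}$ for partially symmetric couplings. For symmetric couplings they predicted a relaxation time of order $\alpha^{-2/3}$.

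Their equation comes from a Plefka expansion. It agrees with an annealed dynamical functional calculation and, in the symmetric case, with free probability [2]. The general derivations are not rigorous. They also take $N\to\infty$ before approaching a critical point, so they say nothing about a sublinear number of observed nodes.

Here we replace this limit by inequalities that hold at finite size and cover a wider class of networks. They prove the equation of [1], and show that the power laws remain valid when $M$ diverges arbitrarily slowly with $N$. We also obtain results on measurement noise and experimental design, two questions raised in the conclusion of [1].

Section 2 states the finite-size bounds and compares them with earlier work. Section 3 applies them to the critical regions. Appendices A and B carry out the averages over the two coupling matrices, and Appendix C contains the scaling analysis.

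## 2. Mean-field theory at finite size

### 2.1. Set up

The hidden variables $x\in\mathbb R^N$ and observed variables $x^{\rm s}\in\mathbb R^M$ obey
$$\partial_t x=(J-\lambda)x+K'x^{\rm s}+\xi,\qquad \partial_t x^{\rm s}=(J^{\rm s}-\lambda)x^{\rm s}+Kx+\xi^{\rm s},\tag{2.1}$$
with $\lambda>0$ and independent white noises of intensities $\sigma_{\rm b}^2$ and $\sigma_{\rm s}^2$. All couplings are known to the observer. The entries of $K$ are independent $\mathcal N(0,k^2/N)$ variables. We put $\sigma=\sigma_{\rm b}k/\sigma_{\rm s}>0$ and choose units with $\sigma_{\rm b}=1$. Write
$$z=\lambda+{\rm i}\omega,\qquad H=(z-J)^*(z-J),\qquad W=K^TK/\sigma_{\rm s}^2,\qquad {\rm tr}=N^{-1}{\rm Tr}.$$

The stationary posterior fluctuations have drift $J-\lambda-\Pi$, where $\Pi$ is the stabilising symmetric solution of $\Pi^2+\Pi(\lambda-J)+(\lambda-J)^T\Pi=W$ [2]. This equation gives $(z-J+\Pi)^*(z-J+\Pi)=H+W$. The posterior power spectrum and correlation function are therefore
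$$\tilde C_N(\omega)={\rm tr}\,(H+W)^{-1},\qquad C_N(t)=\frac1{2\pi}\int\tilde C_N(\omega)e^{{\rm i}\omega t}\,d\omega .\tag{2.2}$$
The inference error is $C_N(0)$. We do not assume that $J-\lambda$ is stable.

We take the hidden couplings to be
$$J=A+\sqrt v\,X,\tag{2.3}$$
where $A$ is any real matrix, $v\ge0$, and $X$ has independent $\mathcal N(0,1/N)$ entries and is independent of $K$. If $v=0$ we require $z-A$ to be invertible.

### 2.2. Finite-size bounds

Let $c_A(\omega;\alpha)$ be the positive root $c$ of
$${\rm tr}\big[y\,(z-A)^*(z-A)+\nu\big]^{-1}=1,\qquad y=\frac{c}{1+vc},\qquad \nu=\alpha(1+vc)\frac{\sigma^2c}{1+\sigma^2c}.\tag{2.4}$$
The left side decreases strictly from $\infty$ to $0$ as $c$ grows. The root is thus unique, and it decreases with $\alpha$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Put*
$$\ell=C_0\big[\log(M+1)+v/\sigma^2\big].$$
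*For all $N,A,v,\sigma,\lambda,\omega$ and all $M\ge2\ell$,*
$$c_A\Big(\omega;\frac{M+\ell}N\Big)\le\frac1{\mathbb E[1/\tilde C_N(\omega)]}\le\mathbb E\,\tilde C_N(\omega)\le c_A\Big(\omega;\frac{M-\ell}N\Big).\tag{2.5}$$

Because (2.5) bounds both the arithmetic and the harmonic mean, it also gives self-averaging. We abbreviate $c_A(\omega)=c_A(\omega;M/N)$, and define $C_A(t)$ from $c_A$ as in (2.2).

**Corollary 1.** *Let $v>0$, and suppose that*
$$\varepsilon:=\Big(1+\frac{\sigma}{\sqrt v}\Big)\frac{\ell}{M}\le\frac12 .\tag{2.6}$$
*Then $\mathbb E|\tilde C_N(\omega)-c_A(\omega)|\le4\sqrt\varepsilon\,c_A(\omega)$ for every $\omega$. Consequently*
$$\mathbb E\sup_t|C_N(t)-C_A(t)|\le4\sqrt\varepsilon\,C_A(0).$$

The corollary is proved in Appendix C.1. Theorem 1 follows from two estimates, one for each coupling matrix. To state them, fix $s>0$. For $H\ge0$, $\mu>0$ and $\vartheta\ge0$, let $U_\vartheta(H,\mu)$ be the positive root $u$ of
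$${\rm Tr}\,(yH+\nu_0)^{-1}=1,\qquad y=\frac u{1+\vartheta u},\qquad \nu_0=\frac{\mu u(1+\vartheta u)}{s+u}.\tag{2.7}$$
For $\vartheta=0$ we assume $H>0$, and the equation becomes $u={\rm Tr}\,[H+\mu/(s+u)]^{-1}$.

**Proposition A.** *Let $Y=Y_0+B$, where $Y_0$ is any complex $N\times N$ matrix and $B$ has independent real $\mathcal N(0,\vartheta_0)$ entries, $\vartheta_0>0$. Put $r=\max(1,s\vartheta_0)$. For $\mu\ge400r$ and $q=\pm1$,*
$$\mathbb E\,U_0(Y^*Y,\mu)^q\le U_{\vartheta_0}(Y_0^*Y_0,\mu-200qr)^q .$$

**Proposition B.** *Let $H>0$ be complex Hermitian, and let $k_1,\dots,k_M$ be independent real standard Gaussian vectors. There is an absolute constant $C_1$ such that, for $M>\ell_1:=C_1\log(M+1)$ and $q=\pm1$,*
$$\mathbb E\Big[{\rm Tr}\Big(H+s^{-1}\sum_{a=1}^M k_ak_a^T\Big)^{-1}\Big]^q\le U_0(H,M-q\ell_1)^q .$$

*Proof of Theorem 1.* With $s=N/\sigma^2$, $\vartheta=v/N$, $\mu=N\alpha$ and $u=Nc$, equation (2.7) for $(z-A)^*(z-A)$ is exactly (2.4). The matrix $H$ is almost surely invertible. Apply Proposition B conditionally on $J$. If $v>0$, then apply Proposition A with $Y_0=z-A$, $\vartheta_0=v/N$ and $\mu=M-q\ell_1$.

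Here $r=\max(1,v/\sigma^2)$. For $C_0$ large enough we have $\ell\ge\ell_1+400r$, so the hypotheses hold and the total shift is at most $\ell$. The middle inequality in (2.5) is Jensen's. ∎

### 2.3. Thermodynamic limit

The couplings of [1] are Gaussian, with $\langle J_{il}^2\rangle=j^2/N$ and $\langle J_{il}J_{li}\rangle=\eta j^2/N$ for $i\ne l$, where $\eta\in[-1,1]$. This *elliptic model* has the form (2.3) with
$$v=(1-|\eta|)j^2,\qquad A=j\sqrt{|\eta|/2}\,\big(X'+{\rm sgn}(\eta)X'^T\big),\tag{2.8}$$
where $X'$ is an independent copy of $X$. Theorem 1 applies conditionally on $A$.

Replacing the spectrum of $A$ by the semicircle law turns (2.4) into
$$\frac1{c(1+j^2c)}=\frac{\lambda^2}{[1+(1+\eta)j^2c]^2}+\frac{\omega^2}{[1+(1-\eta)j^2c]^2}+\frac{\alpha\sigma^2}{1+\sigma^2c}.\tag{2.9}$$
This is the equation in section 2.3 of [1]. It has a unique positive root $c(\omega)$, and Appendix C.2 proves the following.

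**Corollary 2.** *Fix $\eta\in[-1,1]$, $j\ge0$, $\lambda,\sigma>0$ and $\omega$. If $N\to\infty$ and $M/N\to\alpha\in(0,\infty)$, then $\tilde C_N(\omega)\to c(\omega)$ in probability.*

### 2.4. Comparison with known results

**2.4.1. An exactly solvable case.** Take $A=\lambda I$, $\omega=0$ and $v=\sigma^2$. Then $H+W$ is a Wishart matrix with $N+M$ degrees of freedom, so $\mathbb E\tilde C_N=N/[v(M-1)]$, whereas $c_A=N/(vM)$. A shift of at least one node is therefore necessary in (2.5).

For $N=1$ the same example has $\tilde C_N=1/(v\chi^2_{M+1})$, with relative fluctuations of order $M^{-1/2}$. At fixed $v/\sigma^2$, both Theorem 1 and Corollary 1 are thus optimal up to logarithmic factors.

**2.4.2. Networks without observations.** Erdős, Krüger and Renfrew [3] proved power laws for critical relaxation with elliptic couplings. Feng [4] determined the stationary covariance spectrum for bounded independent couplings at distance at least $N^{-1/2+\epsilon}$ from instability. These works allow non-Gaussian couplings, but do not condition on observed trajectories.

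**2.4.3. Random matrix estimates.** Equation (2.4) is of the information-plus-noise type studied in [5, 6] at fixed aspect ratio and fixed regularisation. Local laws at the non-Hermitian edge [7, 8] reach small spectral scales, but carry factors $N^\epsilon$ in their errors. For deterministic $H$, multiplicative estimates related to Proposition B appear in [9, 10], under conditions on the spectrum.

The new feature of Theorem 1 is that it averages over both coupling matrices with no added regularisation, no condition on $A$ and no loss in $N$. Since it bounds an expectation, it can be integrated over all frequencies.

## 3. Critical regions

We now consider the elliptic model, whose stability threshold is $\lambda=(1+\eta)j$. The parameters of [1] are $\gamma=j/\lambda$ and $p=\lambda/\sigma$, with $\gamma_c=1/(1+\eta)$. The proofs for this section are in Appendix C.

### 3.1. Range of validity of the mean-field spectrum

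**Theorem 2.** *Fix $|\eta|<1$. Let $N\to\infty$, with $M,\lambda,\sigma$ and $j>0$ allowed to depend on $N$. Suppose that $\liminf\lambda/j\ge1+\eta$ and that $\varepsilon$ in (2.6) tends to zero. Then, with $\alpha=M/N$ in (2.9),*
$$\frac{\int|\tilde C_N(\omega)-c(\omega)|\,d\omega}{\int c(\omega)\,d\omega}\longrightarrow0\quad\text{in probability.}$$

The condition on $\varepsilon$ is mild in both critical regions of [1].

1. For $\alpha\to0$ and $\gamma\to\gamma_c$ at fixed $\sigma/j$, it requires only $M\to\infty$.
2. For $p\to0$ at fixed $0<\gamma\le\gamma_c$, with $\alpha$ of order one, it requires only $Np/\log N\to\infty$.

### 3.2. Master curves for $\gamma\to\gamma_c$ and $\alpha\to0$

From here on we measure time in units of $1/j$, so that $j=1$.

**3.2.1. $-1<\eta<1$.** Put
$$\lambda=(1+\eta)(1+\delta),\quad \beta=\frac{1-\eta}{1+\eta},\quad \Omega=\sqrt2\,(1-\eta)(\alpha\beta)^{1/4},\quad F(x)=\sqrt{1+x^2}-x .$$

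**Theorem 3.** *Fix $|\eta|<1$ and $\sigma>0$. Suppose that $M\to\infty$, $\alpha=M/N\to0$ and $\delta/\sqrt{\alpha\beta}\to d\in\mathbb R$. Then, in probability,*
$$\int\Big|\sqrt{\alpha/\beta}\;\tilde C_N(\Omega w)-F(d+w^2)\Big|\,dw\to0.\tag{3.1}$$
*Hence, in probability and uniformly in $t$,*
$$\alpha^{1/4}C_N(t/\Omega)\to\frac{(1-\eta)\beta^{3/4}}{\sqrt2\,\pi}\int F(d+w^2)\cos(wt)\,dw .\tag{3.2}$$
*In particular, for $d=0$,*
$$\Big(\frac MN\Big)^{1/4}C_N(0)\to a_\eta:=\frac{\Gamma(1/4)^2}{3\sqrt2\,\pi^{3/2}}\,\frac{(1-\eta)^{7/4}}{(1+\eta)^{3/4}} .\tag{3.3}$$

For $d>0$, the limit in (3.1) is the master curve predicted in [1], in different variables. The theorem shows that it describes a single typical network even when, say, $M$ grows like $\log\log N$. It also covers the unstable side $d<0$.

Equation (3.2) identifies the correlation time as $1/\Omega\propto(N/M)^{1/4}$. The relaxation time in [1] is defined instead by the curvature of the spectrum at $\omega=0$. We make no claim about that curvature at finite $N$.

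**3.2.2. $\eta=1$.** Symmetric couplings give the frequency scale $\alpha^{2/3}$ predicted in [1], again for any diverging $M$.

**Theorem 4.** *Let $\eta=1$ and $\lambda=2$, and fix $\sigma>0$ and $w\in\mathbb R$. If $M\to\infty$ and $\alpha\to0$, then $\alpha^{1/3}\tilde C_N(\alpha^{2/3}w)$ converges in probability to the positive root $f$ of $4f^3+4w^2f^4=1$.*

### 3.3. Measurement noise and choice of observations

Formula (2.2) applies to any linear observation scheme with white noise, through its matrix $W\ge0$. For example, suppose that $M$ nodes of an autonomous $N$-node network are recorded with measurement noise of intensity $\sigma_{\rm m}^2$. Then $W$ is $\sigma_{\rm m}^{-2}$ times a coordinate projection.

**Theorem 5.** *Take $J$, $M$ and $\lambda$ as in Theorem 3, and let $W\ge0$ be a real symmetric matrix.*

*(a) Suppose that $W$ is independent of $J$, has rank $M$, and has its nonzero eigenvalues in a fixed compact subset of $(0,\infty)$. Then (3.1)–(3.3) hold unchanged.*

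*(b) Let $d=0$, and let $W$ be any measurable function of $J$ of rank at most $M$, with no bound on its norm. Then, for every $\epsilon>0$,*
$$\mathbb P\Big[C_N(0)\ge\big(4\cdot5^{-5/4}-\epsilon\big)\,a_\eta\,(N/M)^{1/4}\Big]\to1 .$$

Since $4\cdot5^{-5/4}>0.53$, noisy observation of randomly chosen nodes is within a factor of two of the best possible design.

## 4. Conclusion

We have shown that the accuracy of mean-field theory for hidden state inference is controlled by the number of observed nodes, uniformly in the size of the hidden network. This proves the equation of [1] and extends its critical power laws to every diverging sublinear $M$. For $|\eta|<1$ the exponent $1/4$ cannot be improved by any linear observation scheme.

Some questions remain. The proof needs Gaussian $X$ and $K$, and we have not optimised $C_0$ or the logarithm in $\ell$. For $\eta=-1$, and in the crossover $\eta\to1$, our finite-size statements are in terms of the actual spectrum of $A$ rather than the semicircle law. The critical behaviour at bounded $M$ is also open.

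## Appendix A. Average over the hidden-to-hidden couplings

To prove Proposition A we generate $B$ by Brownian motion and follow the mean-field prediction along the way. This is a version of the method of characteristics (see e.g. [11]). The additional step is to modify the prediction slightly, so that it becomes a supermartingale and no error terms have to be propagated.

### A.1. The modified equation

Fix $q=\pm1$. For $0\le\vartheta\le\vartheta_0$, take $y$ and $\nu_0$ from (2.7) and define
$$\theta=\frac{\vartheta u}{1+\vartheta u},\qquad\varphi=\frac u{s+u},\qquad\nu=\nu_0-200q\,\vartheta u .$$
Primes denote derivatives with respect to $L=\log u$. Direct differentiation gives
$$y'=(1-\theta)y,\qquad|y''|\le y',\qquad\nu_0'=(\theta+1-\varphi)\nu_0,\qquad|\nu_0''|\le3\nu_0' .\tag{A.1}$$
Since $\varphi\ge\theta/r$, we have
$$\nu_0\ge\mu\vartheta u/r,\qquad\nu_0'=\mu\varphi\vartheta u+(1-\varphi)\nu_0\ge\mu\vartheta u/r .\tag{A.2}$$
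As $\mu\ge400r$, the modification changes each of $\nu_0$ and $\nu_0'$ by at most half its value. Therefore
$$\theta\nu/3\le\nu'\le6\nu,\qquad|\nu''|\le7\nu' .\tag{A.3}$$

For a complex matrix $Y$ put
$$H=Y^*Y,\qquad T=(yH+\nu)^{-1},\qquad\Phi={\rm Tr}\,T,\qquad\Lambda=-\Phi'={\rm Tr}\,T^2(y'H+\nu').$$
For $\vartheta>0$ we have $\Lambda>0$, and $\Phi$ decreases from $\infty$ to $0$. Thus $\Phi=1$ defines a smooth function $L(Y,\vartheta)$. At invertible $Y$ it extends continuously to $\vartheta=0$, where $e^L=U_0(H,\mu)$.

### A.2. The drift

Let $\nabla$ and $\Delta$ act on the real parts of the entries of $Y$. Along a real matrix unit $E$, the first two derivatives of $H$ are $E^TY+Y^*E$ and $2E^TE$. This gives $\nabla\Phi=-2y\,{\rm Re}(YT^2)$ and
$$\tfrac12\Delta\Phi=y^2\big[{\rm Tr}\,T^2\,{\rm Tr}\,HT+{\rm Tr}\,HT^2\,{\rm Tr}\,T\big]-yN\,{\rm Tr}\,T^2+R,$$
where
$$R=2y^2\,{\rm Re}\sum_{i,l}(YT)_{il}(YT^2)_{il}.$$
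The singular values of $\sqrt y\,YT$ and $\sqrt y\,YT^2$ are bounded by those of $T^{1/2}$ and $T^{3/2}$, respectively. Hölder's inequality for Schatten norms, with exponents $4$ and $4/3$, gives
$$|R|\le2y\,{\rm Tr}\,T^2.\tag{A.4}$$

At fixed $u$ we have $\partial_\vartheta y=-y^2$ and $\partial_\vartheta\nu=y\nu-200qy$. Also $y\,{\rm Tr}\,HT=N-\nu\,{\rm Tr}\,T$. On the surface $\Phi=1$ the leading terms therefore cancel, leaving
$$(\tfrac12\Delta-\partial_\vartheta)\Phi=R-200q\,y\,{\rm Tr}\,T^2 .$$
Implicit differentiation, with $\nabla L=\nabla\Phi/\Lambda$, now yields
$$(\tfrac12\Delta-\partial_\vartheta)e^{qL}=\frac{e^{qL}}\Lambda\big[-200y\,{\rm Tr}\,T^2+q(R+R_1)\big],\tag{A.5}$$
where
$$R_1=\frac{\nabla\Phi'\cdot\nabla\Phi}{\Lambda}+\Big(\frac{\Phi''}\Lambda+q\Big)\frac{|\nabla\Phi|^2}{2\Lambda}.$$

### A.3. The drift is negative

Put $\Gamma=y^2\,{\rm Tr}\,HT^4$, so that $|\nabla\Phi|\le2\sqrt\Gamma$. By (A.1) and (A.3), $0\le T(y'H+\nu')\le6$. The identities
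$$(yT^2)'=yT^2\big[1-\theta-2T(y'H+\nu')\big],$$
$$\Phi''=2\,{\rm Tr}\,T^3(y'H+\nu')^2-{\rm Tr}\,T^2(y''H+\nu'')$$
then give $|\nabla\Phi'|\le24\sqrt\Gamma$ and $|\Phi''|\le19\Lambda$. Hence $|R_1|\le88\,\Gamma/\Lambda$. We claim that
$$\Gamma\le2\Lambda\,y\,{\rm Tr}\,T^2 .\tag{A.6}$$

If $\theta\le1/2$, then $\Lambda\ge\frac12y\,{\rm Tr}\,HT^2$. The claim follows from $\Gamma\le y^2\|T\|^2\,{\rm Tr}\,HT^2$ and $\|T\|^2\le{\rm Tr}\,T^2$.

If $\theta>1/2$, use ${\rm Tr}\,T^2(yH+\nu)=1$ and (A.3) to obtain
$$\Lambda\ge(1-\theta)/3,\qquad\Lambda\ge\nu\,{\rm Tr}\,T^2/6 .$$
Moreover $(1-\theta)\nu\ge\mu\varphi/2\ge100$. Multiplying the two bounds gives $\Lambda\ge\|T\|$. Thus $\Gamma\le y\,{\rm Tr}\,T^3\le\Lambda y\,{\rm Tr}\,T^2$, which proves (A.6).

By (A.4) and (A.6), $|R+R_1|\le178\,y\,{\rm Tr}\,T^2$, so (A.5) is negative.

Let $B_\tau$ be a real matrix of independent standard Brownian motions. By Itô's formula, $\exp[qL(Y_0+B_\tau,\vartheta_0-\tau)]$ is a nonnegative local supermartingale for $\tau<\vartheta_0$. The final matrix $Y=Y_0+B_{\vartheta_0}$ is almost surely invertible, so Fatou's lemma gives
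$$\mathbb E\,U_0(Y^*Y,\mu)^q\le e^{qL(Y_0,\vartheta_0)} .$$
Finally, (A.2) gives $\nu\ge(1-200r/\mu)\nu_0$ for $q=1$, and $\nu\le(1+200r/\mu)\nu_0$ for $q=-1$. By monotonicity of the root, the right side is at most $U_{\vartheta_0}(Y_0^*Y_0,\mu-200qr)^q$. ∎

## Appendix B. Average over the hidden-to-observed couplings

To prove Proposition B we add the observations one at a time, and represent those still to come by an expected characteristic polynomial. The differential operator below is familiar from interlacing families [12], and similar ratios of coefficients occur in volume sampling [13].

### B.1. A polynomial approximation

For a real polynomial $P(\kappa)$ with only negative roots and $P(0)>0$, define
$$P_m=(1+\partial_\kappa/s)^mP,\qquad u_m=\frac{\partial_\kappa P_m(0)}{P_m(0)},\qquad V_m=s+u_m,\qquad g_m=u_m-u_{m+1}.$$
By Rolle's theorem applied to $e^{s\kappa}P$, each $P_m$ again has only negative roots.

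Write $P_m(\kappa)=P_m(0)\prod_i(1+x_i\kappa)$ and $p_n=\sum_ix_i^n$. The first three derivatives of $e^{s\kappa}P_m/P_m(0)$ at zero are $V_m$, $V_mV_{m+1}$ and $V_mV_{m+1}V_{m+2}$. Computing them from the product gives
$$g_m=\frac{p_2}{V_m},\qquad g_{m+1}=\frac{V_m^2p_2+p_2^2-2V_mp_3}{V_m^2V_{m+1}}\ge\frac{\sum_ix_i^2(V_m-x_i)^2}{V_m^2V_{m+1}} .$$
If every $x_i\le V_m/2$, this gives $g_{m+1}\ge g_m/4$. If some $x_i>V_m/2$, then
$$V_mV_{m+1}=V_m^2-p_2\le2V_m(V_m-x_i),$$
so $g_{m+1}\ge V_{m+1}/16$. Using also $p_2\le u_m^2$, we obtain, for nonconstant $P$,
$$g_{m+1}\ge\tfrac1{16}\min(g_m,u_{m+1}),\qquad\frac1{u_{m+1}}\le\frac1{u_m}+\frac1s .\tag{B.1}$$

From now on, quantities without a superscript refer to $Q(\kappa)=\det(H+\kappa)$. In particular $u_0={\rm Tr}\,H^{-1}$. Let $h_1\le\dots\le h_N$ be the eigenvalues of $H$. A superscript $i$ refers to $Q^i=Q/(\kappa+h_i)$ for $i\ge1$, and to $Q^0=sQ$. Then
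$$Q_{m+1}=\frac1s\sum_{i\ge0}Q^i_m,\qquad Q_{m+1}=(\kappa+h_i)Q^i_{m+1}+\frac{m+1}sQ^i_m\quad(i\ge1).\tag{B.2}$$
The first identity shows that
$$b_i=\frac{Q^i_m(0)}{sQ_{m+1}(0)},\qquad a_i=\frac{b_iu_m^i}{u_{m+1}}\qquad(0\le i\le N)$$
are probability vectors. In particular $u_{m+1}=\sum_{i\ge0}b_iu^i_m$. Evaluating the second identity and its derivative at zero gives, for $i\ge1$,
$$b_i=\frac1{h_iV^i_m+m+1},\qquad a_i\le\frac1{m+1},\qquad u_{m+1}=u^i_{m+1}+\frac{V^i_m+(m+1)g^i_m}{h_iV^i_m+m+1}.\tag{B.3}$$
Thus every $u_m$ decreases in each $h_i$, and $u_m^1\le\dots\le u_m^N\le u^0_m=u_m$.

We now compare with the mean-field value. For $n=m+1\ge1$, we claim that
$$U_0(H,n+1)\le u_n\le U_0(H,n).\tag{B.4}$$
Since $\partial_\kappa Q=\sum_{i\ge1}Q^i$,
$$u_n=\sum_{i\ge1}b_iV_m^i=\sum_{i\ge1}\big(h_i+n/V^i_m\big)^{-1}.$$
The last formula in (B.3) gives $V_n\le(1+1/n)V^i_m$. Hence $u_n\ge{\rm Tr}[H+(n+1)/V_n]^{-1}$, which is the lower bound.

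For the upper bound put $S_i=(h_i+n/V_n)^{-1}$ and $S_0=0$. Then
$$u_n-\sum_{i\ge1}S_i=\frac n{V_n}\sum_{i\ge0}b_iS_i(V^i_m-V_n)\le0 .$$
The inequality is Chebyshev's sum inequality: $S_i$ and $V_m^i$ are oppositely ordered, and $\sum_i b_iV^i_m=V_n$. This proves (B.4).

### B.2. One observation

Define $\mathcal Ef(H)=\mathbb Ef(H+kk^T/s)$, where $k$ is a real standard Gaussian vector. We must bound $\mathcal E^M(u_0^q)$.

Let $e_i$ be orthonormal eigenvectors of $H$. Put $w_i=|e_i^*k|^2$ and $w_0=1$. The new characteristic polynomial is $s^{-1}\sum_{i\ge0}w_iQ^i$. With $Z_b=\sum_i w_ib_i$ and $Z_a=\sum_i w_ia_i$, it follows that
$$u_m(H+kk^T/s)=u_{m+1}\frac{Z_a}{Z_b}=u_m-\sum_i\frac{w_i}{Z_b}b_i(u_m-u^i_m).\tag{B.5}$$

Both $Z_a$ and $Z_b$ have mean one and the form $Z=z_0+k^TDk$. Here $z_0\ge0$, and $D$ is real symmetric with $0\le D\le1/(m+1)$, by (B.3). For either of them and every $i\ge0$,
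$$\frac{m+1}{m+3}\le\mathbb E\frac{w_i}Z\le\frac{m+1}{m-1},\tag{B.6}$$
where the upper bound requires $m\ge2$.

The lower bound follows from Cauchy–Schwarz and $\mathbb E[w_iZ]\le1+2\|D\|$. For the upper bound, Gaussian integration and concavity of the logarithm give
$$\mathbb E[w_ie^{-xZ}]\le e^{-xz_0}\det(1+2xD)^{-1/2}\le\Big(1+\frac{2x}{m+1}\Big)^{-(m+1)/2},$$
and we integrate over $x>0$.

Put $\hat g_m=\min(1,g_m/u_{m+1})$. Since $u_m^i\le u_m$, we have $\sum_i(a_i-b_i)_+\le\hat g_m$. Apply (B.6) to $Z_a/Z_b-1=\sum_i(a_i-b_i)w_i/Z_b$, and to the same expression with $a$ and $b$ exchanged. This gives
$$\mathcal E(u_m^q)\le u_{m+1}^q\Big(1+\frac{4\hat g_m}{m-1}\Big)\qquad(m\ge2,\ q=\pm1).\tag{B.7}$$
The last form of (B.5) and the lower bound in (B.6) also give
$$\mathcal Eu_m\le\tfrac23u_m+\tfrac13u_{m+1}\qquad(m\ge0).\tag{B.8}$$

Next we absorb the error in (B.7) into the index. Extend $\log u_m$ linearly between integers, and write $\mu=m+f$ with $0\le f<1$. By Hölder's inequality,
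$$\mathcal E(u_\mu^q)\le u_{\mu+1}^q\,e^{4G/(m-1)},\qquad G=(1-f)\hat g_m+f\hat g_{m+1}.$$
The slope of $-\log u$ on $[m,m+1]$ is at least $\hat g_m/2$, and $\hat g_{m+1}\ge\hat g_m/16$ by (B.1). Let $0<\epsilon\le1$.

- Over $[\mu+1-\epsilon,\mu+1]$, $\log u$ falls by at least $\max(\epsilon\hat g_m/32,\ \epsilon f\hat g_{m+1}/2)\ge\epsilon G/64$.
- Over $[\mu+1,\mu+1+\epsilon]$, it falls by at least $\epsilon\hat g_{m+1}/32\ge\epsilon G/512$.

Taking $\epsilon=4096/\mu$, we conclude that
$$\mathcal E(u_\mu^q)\le\big(u_{\mu+1-4096q/\mu}\big)^q\qquad(\mu\ge4096).\tag{B.9}$$

### B.3. Starting the iteration

Fix $m=8192$. We show that there is an absolute constant $n_0$ with
$$\mathcal E^{n_0}u_0\le u_m .\tag{B.10}$$

Put $\Theta_m=\sum_{i>m}1/h_i$. Induction on the weighted average $u_{l+1}=\sum_i b_iu_l^i$ gives $u_m\ge\Theta_m$. Also, (B.1) gives $u_m\ge\min(u_0,s)/(m+1)$.

We first obtain a crude bound, by the argument used for Gaussian low-rank approximation in [14]. Let $\mathsf K$ have $n'=4m+1$ real standard Gaussian rows. Then ${\rm Tr}(H+\mathsf K^T\mathsf K/s)^{-1}$ is the least mean square error in estimating a complex Gaussian vector $x$ of covariance $H^{-1}$ from $\mathsf Kx$ plus noise of variance $s$.

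Estimate $x$ instead by least squares within the span $\mathcal V$ of the real and imaginary parts of $e_1,\dots,e_m$. This space has dimension $d'\le2m$, and the variance of $x$ outside it is at most $\Theta_m$. The restrictions of $\mathsf K$ to $\mathcal V$ and $\mathcal V^\perp$ are independent. By the formula for the mean of an inverse Wishart matrix, the mean error is at most
$$\Theta_m+(\Theta_m+s)\frac{d'}{n'-d'-1}\le2\Theta_m+s .$$
Therefore
$$\mathcal E^{n'}u_0\le\min(u_0,2\Theta_m+s)\le(m+3)u_m .\tag{B.11}$$

Iterating (B.8) gives $\mathcal E^nu_0\le u_{m+1}+\pi_n(u_0-u_{m+1})$, where $\pi_n=\mathbb P[{\rm Bin}(n,1/3)\le m]$. Choose $n$ so that $\pi_n\le16^{-m-1}/(m+3)$, and put $n_0=n+n'$. There are two cases.

- If $g_i\le u_{i+1}$ for all $i<m$, then (B.1) gives $u_0-u_{m+1}\le16^{m+1}g_m$. Hence $\mathcal E^{n_0}u_0\le\mathcal E^nu_0\le u_{m+1}+g_m=u_m$.
- Otherwise (B.1) gives $g_m\ge16^{-m}u_m$. By (B.11), $\mathcal E^{n_0}u_0\le\mathcal E^{n'}(u_{m+1}+\pi_nu_0)\le u_{m+1}+\pi_n(m+3)u_m\le u_m$.

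This proves (B.10).

Now iterate (B.9) from $\mu_0=8192$. The indices $\mu_{l+1}=\mu_l+1-4096q/\mu_l$ satisfy $\mu_l\ge\mu_0+l/2$. Summing their increments gives $|\mu_l-l|\le C\log(l+2)$, with $C$ absolute.

For $q=1$, start from (B.10) and take $M-n_0$ steps. For $q=-1$, start from $u_0^{-1}\le u_{\mu_0}^{-1}$ and take $M$ steps. In both cases (B.4) completes the proof of Proposition B. ∎

## Appendix C. Scaling analysis

In this appendix $y$ and $\nu$ are as in (2.4), and
$$\theta=\frac{vc}{1+vc},\qquad\varphi=\frac{\sigma^2c}{1+\sigma^2c},\qquad r=\max(1,v/\sigma^2).$$
Put $H_0=(z-A)^*(z-A)$ and $T=(yH_0+\nu)^{-1}$. By (A.1), the derivative of ${\rm tr}\,T$ with respect to $\log c$ is $-\Lambda$, where
$$\Lambda={\rm tr}\,T^2\big[(1-\theta)yH_0+(\theta+1-\varphi)\nu\big].\tag{C.1}$$

### C.1. Proof of Corollary 1

Implicit differentiation of (2.4) gives
$$-\frac{\partial\log c_A}{\partial\log\alpha}=\frac{\nu\,{\rm tr}\,T^2}\Lambda\le\frac1{\theta+1-\varphi}\le1+\frac\sigma{\sqrt v}.$$
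For the last step, keep only $\theta$ when $c\ge1/(\sigma\sqrt v)$, and only $1-\varphi$ otherwise.

Let $Z=\tilde C_N(\omega)/c_A(\omega)$. Theorem 1 now gives $\mathbb EZ\le e^{2\varepsilon}$ and $\mathbb EZ^{-1}\le e^\varepsilon$. By Cauchy–Schwarz,
$$(\mathbb E|Z-1|)^2\le\mathbb EZ\;\mathbb E[Z+Z^{-1}-2]\le e\,(e^{2\varepsilon}+e^\varepsilon-2)\le16\varepsilon .$$
Integration over $\omega$ gives the second assertion. ∎

### C.2. The semicircle law and Corollary 2

Let $\eta\ge0$, and let $\rho$ be the semicircle law of variance $v'=|\eta|j^2$. Put
$$\zeta=\lambda+{\rm i}\sqrt{\omega^2+\nu/y},\qquad G=\int\frac{d\rho(x)}{\zeta-x}.$$
The transform $G$ is characterised by $\zeta=1/G+v'G$ and $v'|G|^2<1$.

With $\rho$ in place of the spectrum of $A$, equation (2.4) reads ${\rm Im}\,G=-y\,{\rm Im}\,\zeta$. The imaginary and real parts of $\zeta=1/G+v'G$ then give
$$|G|^2=\frac y{1+v'y},\qquad{\rm Re}\,G=\frac{\lambda y}{1+2v'y}.$$
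Hence
$$\frac y{1+v'y}=\frac{\lambda^2y^2}{(1+2v'y)^2}+\omega^2y^2+\nu y .$$
Substituting $y$ and $\nu$ gives (2.9). Conversely, a positive root of (2.9) defines $G$ through these formulae, and this $G$ satisfies the characterisation. The positive root is therefore unique.

For $\eta<0$ the eigenvalues of $A$ are imaginary. The roles of $\lambda$ and $\omega$ are exchanged, and the result is again (2.9).

At fixed parameters, the integrand in (2.4) is a bounded continuous function of the eigenvalue of $A$, and is strictly monotone in $c$. Wigner's law therefore gives $c_A(\omega;(M\pm\ell)/N)\to c(\omega)$ in probability. For $Z=\tilde C_N(\omega)/c(\omega)$, Theorem 1 gives $\mathbb E[Z+Z^{-1}-2\mid A]\to0$ in probability. Thus $Z\to1$ in probability. ∎

### C.3. Proof of Theorem 2

Rescale time so that $j=1$. By Corollary 1, applied conditionally on $A$, it suffices to prove that
$$\sup_\omega|\log(c_A/c)|=O_{\mathbb P}\big(N^{-1/2}+\sqrt{r/M}\big),\tag{C.2}$$
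since $r/M=O(\varepsilon)$. For $\eta=0$ there is nothing to prove.

Otherwise let $\rho_N$ be the empirical eigenvalue law of $A$ if $\eta>0$, or of $-{\rm i}A$ if $\eta<0$. We use the rigidity theorem of [15], in the following form. Consider a real symmetric or complex Hermitian matrix with independent centred Gaussian entries of variance $1/N$ on and above the diagonal. For each $\epsilon>0$, with probability tending to one, all its eigenvalues lie within $N^{-2/3+\epsilon}$ of the corresponding semicircle quantiles.

After scaling, our Hermitian matrix differs from such a matrix only on the diagonal. The difference has operator norm $o_{\mathbb P}(1)$ and Frobenius norm $O_{\mathbb P}(1)$. By the Hoffman–Wielandt inequality, the Wasserstein distance $\mathcal W=\mathcal W_1(\rho_N,\rho)$ is $O_{\mathbb P}(N^{-1/2})$. Moreover, with probability tending to one, both laws are supported in $I=[-a,a]$, for any fixed $a>2\sqrt{|\eta|}$. When $\eta>0$ we choose $a<1+\eta$.

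The eigenvalues of $H_0$ are values of
$$h(x)=(\lambda-x)^2+\omega^2\quad(\eta>0),\qquad h(x)=\lambda^2+(\omega-x)^2\quad(\eta<0).$$
On $I$ this function is bounded away from zero, and $|\partial_xh|\le2\sqrt h$. All its values on $I$ are therefore comparable, uniformly in $\lambda$ and $\omega$. Below, implicit constants depend only on $\eta$.

Solve (2.4) for the interpolating law $(1-f)\rho+f\rho_N$, with $0\le f\le1$. Since $T$ averages to one, $yh+\nu\asymp1$ throughout $I$. Implicit differentiation and (C.1) give
$$|\partial_f\log c|\lesssim\mathcal W\,yh/\Lambda,\qquad\Lambda\gtrsim(1-\theta)yh+\theta\nu .$$
If $\theta\le1/2$, then $yh/\Lambda\lesssim1$. If $\theta>1/2$, then $yh\lesssim1$ and
$$\Lambda\gtrsim(1-\theta)+\nu\ge2\sqrt{(1-\theta)\nu}=2\sqrt{\alpha\varphi}\ge\sqrt{2\alpha/r}.$$
Integrating over $f$ bounds the left side of (C.2) by a constant times $\mathcal W(1+\sqrt{r/\alpha})$, as required. ∎

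### C.4. Proof of Theorem 3

In terms of $x=1/c$, equation (2.9) is
$$\frac{x(1-\eta^2+x)}{(1+x)(1+\eta+x)^2}=\frac{(1+\eta)^2(2\delta+\delta^2)}{(1+\eta+x)^2}+\frac{\omega^2}{(1-\eta+x)^2}+\frac{\alpha\sigma^2}{x(\sigma^2+x)} .\tag{C.3}$$
Multiply by $(1+x)^2$. The left side becomes comparable to $x$. The first term on the right is $O(\sqrt\alpha)$, and the other two are comparable to $\omega^2$ and $\alpha(1+1/x)$. Here constants may depend on $\eta$, $\sigma$ and $d$.

It follows that $x+\sqrt\alpha\gtrsim\omega^2+\alpha/x$, which forces $x\gtrsim\sqrt\alpha$. Using the equation once more gives
$$x\asymp\sqrt\alpha+\omega^2\quad\text{uniformly in }\omega .\tag{C.4}$$

Put $f=\sqrt{\alpha/\beta}\,c(\Omega w)$. For fixed $w$, divide (C.3) by $\sqrt{\alpha\beta}$ to obtain
$$1/f-f=2(d+w^2)+o(1).$$
Hence $f\to F(d+w^2)$. By (C.4), $f\lesssim(1+w^2)^{-1}$, so the convergence holds in $L^1(dw)$.

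Theorem 2 now gives (3.1), and Fourier transformation gives (3.2). Finally, integration by parts yields
$$\int_{-\infty}^\infty F(w^2)\,dw=\frac43\int_0^\infty\frac{dw}{\sqrt{1+w^4}}=\frac{\Gamma(1/4)^2}{3\sqrt\pi},$$
which proves (3.3). ∎

### C.5. Proof of Theorem 4

Here $v=0$, and $A$ belongs to the Gaussian orthogonal ensemble. Let $m_N(\zeta)={\rm tr}(A-\zeta)^{-1}$, and let $m_{\rm sc}$ be its semicircle limit. Theorem 1.1 of [16] implies that, for all $N$ and all $b>0$ below a fixed constant,
$$\mathbb E|m_N(2+{\rm i}b)-m_{\rm sc}(2+{\rm i}b)|^2\le C/(Nb)^2 .$$
Also ${\rm Im}\,m_{\rm sc}(2+{\rm i}b)\sim\sqrt{b/2}$ as $b\to0$.

Evaluate the left side of (2.4) at $c=f\alpha^{-1/3}$ and $\omega=w\alpha^{2/3}$, for fixed $f>0$. Use the observation ratio $\alpha'=(M\pm\ell)/N\sim\alpha$. The value is ${\rm Im}\,m_N(2+{\rm i}b)/(cb)$, where
$$b^2=\omega^2+\frac{\alpha'\sigma^2}{1+\sigma^2c}\sim\alpha^{4/3}(w^2+1/f).$$
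Replacing $m_N$ by $m_{\rm sc}$ causes a relative error $O_{\mathbb P}(N^{-1}b^{-3/2})=O_{\mathbb P}(1/M)$. The value therefore converges in probability to $(4f^3+4w^2f^4)^{-1/4}$.

By monotonicity in $f$, $\alpha^{1/3}c_A(\omega;\alpha')$ converges in probability to the stated root. Theorem 1 transfers this to $\tilde C_N$, as in C.2. ∎

### C.6. Proof of Theorem 5

*(a)* The law of $J$ is invariant under orthogonal conjugation. We may therefore take the range of $W$ to be the row space of an $M\times N$ standard Gaussian matrix $\mathsf K$, independent of $J$.

Since $M/N\to0$, the nonzero eigenvalues of $\mathsf K^T\mathsf K/N$ lie in $[1/2,2]$ with probability tending to one. On this event
$$\sigma_-^2\,\mathsf K^T\mathsf K/N\le W\le\sigma_+^2\,\mathsf K^T\mathsf K/N$$
for fixed $\sigma_\pm>0$. At every frequency, the spectrum for $W$ then lies between two spectra covered by Theorem 3. Their limits do not depend on $\sigma_\pm$, which proves (a).

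*(b)* Since $W$ has rank at most $M$, eigenvalue interlacing gives
$${\rm Tr}(H+W)^{-1}\ge\Theta_M=\sum_{i>M}1/h_i .$$
Take $s=N$ and $u=U_0(H,5M)$. The equation for $u$ gives $u\le\Theta_M+(s+u)/5$, and so $\Theta_M\ge(4u-N)/5$.

Choose integers $M'\sim5M$ with $M'-C_1\log(M'+1)\ge5M$. Let $\tilde C'_N$ be the spectrum for the same $J$, observed through $M'$ independent Gaussian rows with $\sigma=1$. Proposition B gives $N\,\mathbb E[\tilde C_N'(\omega)\mid J]\le u$. Therefore, for almost every $\omega$ and simultaneously for all admissible $W$,
$$\tilde C_N(\omega)\ge\tfrac45\,\mathbb E[\tilde C'_N(\omega)\mid J]-\tfrac15 .$$

Integrate over $|\omega|\le R\alpha^{1/4}$ and multiply by $\alpha^{1/4}/2\pi$. The contribution of the constant tends to zero. By Theorem 3, the corresponding integral $I_N$ of $\tilde C_N'$ converges in probability to a constant $I(R)$, and $I(R)\to5^{-1/4}a_\eta$ as $R\to\infty$.

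Finally, $\mathbb E[I_N\mid J]\ge\mathbb E[\min(I_N,I(R))\mid J]$, and the right side tends to $I(R)$ in $L^1$. Taking $R$ large proves (b). ∎
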